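\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\X}{\mathbf X}\newcommand{\Y}{\mathbf Y}\newcommand{\Z}{\mathbf Z}
\newcommand{\bC}{\mathbf C}\newcommand{\E}{\mathbf E}\newcommand{\M}{\mathbf M}
\newcommand{\B}{\mathbf B}\newcommand{\bS}{\mathbf S}\newcommand{\R}{\mathbf R}
\newcommand{\Id}{\mathbf I}\newcommand{\Del}{\boldsymbol\Delta}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\ba}{\mathbf a}
\newcommand{\bff}{\mathbf f}\newcommand{\bg}{\mathbf g}\newcommand{\bh}{\mathbf h}
\newcommand{\bw}{\mathbf w}\newcommand{\bz}{\mathbf z}\newcommand{\by}{\mathbf y}
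\newcommand{\bb}{\mathbf b}\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}\newcommand{\cR}{\mathcal R}
\newcommand{\tr}{^{\rm T}}
\newcommand{\norm}[1]{\|#1\|}\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\rank}{rank}\DeclareMathOperator{\sgn}{sgn}

\title{No Spurious Local Solutions in\\ Sparse Factorization of Large Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse singular value decompositions and sparse factor regressions are usually computed one layer at a time, by alternating or stagewise searches that stop at a local solution of a non-convex problem. Existing theory mostly describes global minimizers or carefully initialized iterates. We prove that all the local solutions are statistically accurate. Let the coefficient matrix have rank $r^*$, with $s_u$ nonzero rows out of $p$ and $s_v$ nonzero columns out of $q$, and let the design satisfy a restricted eigenvalue condition. If the nonzero singular values exceed a multiple of $\sigma\{s_us_v\log(p+q)/n\}^{1/2}$, then every nonzero fixed point of the alternating lasso is a singular pair of the signal, up to a residual of order $\sigma\{(s_u+s_v)\log(p+q)/n\}^{1/2}$. This threshold is sharp up to a constant, and it agrees with the planted clique barrier for polynomial-time methods. Our main theorem concerns deflation with arbitrary, even adversarially chosen, local solutions. Every such run attains the minimax rate up to a logarithmic factor, and the same threshold suffices whenever $r^{*2}\le\min(s_u,s_v)$. No initial estimator, eigengap, condition number bound or knowledge of the rank is needed. We deduce a global statistical guarantee for contended stagewise learning with a non-vanishing step size, and we extend the unit-rank result to tensors of any order.
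\end{abstract}

\section{Introduction}\label{sec:intro}

A sparse factorization explains a large matrix by a few layers, each linking a small group of rows to a small group of columns. It is a standard tool for biclustering \citep{lee2010}, for sparse principal components and canonical correlations \citep{witten2009}, and for regressions with many responses and predictors \citep{chen2012,mishra2017}. These methods share one computational scheme. A unit-rank layer is fitted by updating its left and right vectors in turn through lasso problems. The layer is then subtracted, and the search is repeated on the residual. Since the unit-rank problem is not convex, each search delivers only a pair of vectors that are optimal for each other.

Statistical theory has largely studied other estimators. \citet{yang2016}, \citet{ma2020} and \citet{yu2020} attain optimal or nearly optimal rates by estimating all layers jointly from a good initial value, and the analysis of \citet{uematsu2019} is also local. \citet{elsener2019} treat stationary points of sparse principal component analysis (PCA) within a neighborhood of the truth, and \citet{she2022} treat fixed points of a jointly regularized regression under a condition that ties the step size to the design. \citet{kumar2026} restart a truncated power method from every coordinate, and \citet{lovig2025} restart a local search for a discrete sparse spike from every pair of coordinates. Results that cover all local solutions are known for sparsity alone \citep{loh2015} and for low rank alone \citep{ge2016,mcrae2026}. When both structures are present, local search over supports of a fixed size can be trapped \citep{benarous2023}.

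Deflation adds a further difficulty. Gap-free guarantees exist for ordinary PCA, provided that each step returns an approximate leading eigenvector \citep{jambulapati2024}. The bounds of \citet{vandchali2025} for sequential regression depend on eigengaps and compound from layer to layer. For sparse problems, \citet{kumar2026} show that one slightly inexact deflation can destroy the sparsity of the next leading eigenvector, so that a one-layer theorem cannot simply be iterated.

The closest work to ours is \citet{chen2020}. They analyze sequential deflation based on co-sparse unit-rank estimation (CURE), and they introduce a contended stagewise algorithm whose output approaches a coordinatewise minimum as the step size vanishes. Their error bounds concern global minimizers. These bounds need separated singular values, involve the product of the two sparsity levels, and grow exponentially with the layer index. Their Theorem 2.3 transfers the bounds to a local solution under the assumptions that it is sparse and that every entry of its residual correlation matrix is small. Neither assumption is derived from coordinatewise optimality, and the second fails while a strong layer remains in the residual. It has therefore remained open whether the computed factorization is statistically valid.

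In this paper we answer this question for all local solutions at once. Write $\lambda$ for the usual lasso penalty level, and $s_u,s_v$ for the numbers of relevant predictors and responses. We first show that when the singular values exceed a multiple of $\lambda\sqrt{s_us_v}$, every nonzero local solution is close to a true singular pair. With balanced penalties the error is of order $\lambda\sqrt{s_u+s_v}$. The product of the sparsity levels thus determines when spurious solutions disappear, and the sum determines the accuracy. We then prove that deflation is nearly minimax optimal whichever local solution is returned at each step. The layers may be found in any order, singular values may be tied, and some steps may only fit the errors of earlier ones. Finally, we show that a stagewise algorithm reaches such solutions with a step size of order $\lambda$. To our knowledge these are the first guarantees for two-way sparse factorization that hold for every local solution, with no restriction to a neighborhood of the truth.

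Section~\ref{sec:frame} defines the local solutions and states the main results. Section~\ref{sec:stage} treats stagewise learning and tensors, and Section~\ref{sec:disc} discusses what remains open. Complete proofs are in the Supplementary Materials.

\section{A Statistical Framework for Local Solutions}\label{sec:frame}

For a matrix, $\norm{\cdot}_F$ and $\norm{\cdot}_2$ are the Frobenius and operator norms, $\norm{\cdot}_1$ and $\norm{\cdot}_{\max}$ are entrywise norms, and the superscript $+$ marks the Moore--Penrose inverse. For a vector $\bh$ and an index set $I$, $\bh_I$ is the restriction of $\bh$ to $I$. The $j$th standard basis vector is $\one_j$.

\subsection{Co-sparse Factor Regression}

We use the model of \citet{mishra2017} and \citet{chen2020},
\begin{equation}\label{eq:model}
\Y=\X\bC^*+\E,\qquad \Y\in\mathbb R^{n\times q},\quad \X\in\mathbb R^{n\times p}.
\end{equation}
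To lighten the notation we divide $\Y$, $\X$ and $\E$ by $\sqrt n$. The columns of $\X$ then have unit length, and $\norm{\X(\widehat\bC-\bC^*)}_F^2$ is the prediction error per observation. The choice $\X=\Id$ gives the sparse singular value decomposition (SVD) of a noisy matrix.

Write $\bC^*=\sum_{k=1}^{r^*}\bC_k^*$ with $\bC_k^*=d_k^*\bu_k^*\bv_k^{*\rm T}$, where $\{\X\bu_k^*\}$ and $\{\bv_k^*\}$ are orthonormal systems and $d_1^*\ge\dots\ge d_{r^*}^*>0$. Thus the $d_k^*$ are the singular values of $\M=\X\bC^*$. Let $I$ and $J$ index the nonzero rows and columns of $\bC^*$, and let $s_u=|I|$ and $s_v=|J|$.

\subsection{Stable Pairs and Sequential Pursuit}

The following definition says that each of two vectors is, up to scale and a tolerance, the lasso solution given the other.

\begin{definition}\label{def:stable}
Let $\Z\in\mathbb R^{n\times q}$ and $\lambda_u,\lambda_v>0$. A pair $(\bu,\bv)$ with $\norm{\X\bu}_2=\norm{\bv}_2=1$ is \emph{$(\lambda_u,\lambda_v)$-stable for $\Z$} if there are $t_u,t_v\ge0$ and subgradients $\bz_u\in\partial\norm{\bu}_1$, $\bz_v\in\partial\norm{\bv}_1$ such that
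\begin{equation}\label{eq:stable}
\begin{aligned}
\norm{\X\tr(\Z\bv-t_u\X\bu)-\lambda_u\bz_u}_\infty&\le\lambda_u/8,\\
\norm{\Z\tr\X\bu-t_v\bv-\lambda_v\bz_v}_\infty&\le\lambda_v/8.
\end{aligned}
\end{equation}
Its \emph{strength} is $d=\bu\tr\X\tr\Z\bv$. When $\lambda_u=\lambda_v=\lambda$, we call the pair \emph{$\lambda$-stable}.
\end{definition}

Stability is a first-order property, so saddle points are included. Three examples matter here.

The first is the \emph{alternating lasso}. It regresses $\Z\bv$ on $\X$ with penalty level $\lambda$, soft-thresholds $\Z\tr\X\bu$ at $\lambda$, and normalizes after each update. Its nonzero fixed points are $\lambda$-stable. For $\X=\Id$ this is the thresholded power iteration behind \citet{witten2009} and \citet{lee2010}, run with a fixed threshold.

The second is CURE, which minimizes $\frac12\norm{\Z-\X\bC}_F^2+\lambda\norm{\bC}_1$ over $\bC=\widehat d\bu\bv\tr$. A \emph{coordinatewise minimum} cannot be improved by changing $\widehat d\bu$ with $\bv$ fixed, or $\widehat d\bv$ with $\bu$ fixed. If $\widehat d>0$, the two lasso optimality conditions show that the pair is $(\lambda\norm{\bv}_1,\lambda\norm{\bu}_1)$-stable, with $t_u=t_v=\widehat d=d-\lambda\norm{\bu}_1\norm{\bv}_1$.

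The third is the stagewise algorithm of Section~\ref{sec:stage}, for which the tolerance in \eqref{eq:stable} is needed.

We study \emph{sequential pursuit} with an unspecified solver. Set $\Y_1=\Y$. As long as $\norm{\X\tr\Y_k}_{\max}>3\lambda$, take any $\lambda$-stable pair $(\widehat\bu_k,\widehat\bv_k)$ for $\Y_k$, with strength $\widehat d_k$, and put
\begin{equation}\label{eq:seq}
\Y_{k+1}=\Y_k-\widehat d_k\X\widehat\bu_k\widehat\bv_k\tr .
\end{equation}
Such a pair exists, and Section~\ref{sec:stage} computes one. If the run stops after $K$ extractions, its output is $\widehat\bC=\sum_{k\le K}\widehat d_k\widehat\bu_k\widehat\bv_k\tr$. One penalty level is used throughout. The choice among stable pairs is unrestricted, and may be made by an adversary who knows $\bC^*$ and $\E$.

\subsection{The Landscape of Sparse Factorization}

\subsubsection{Technical Conditions}

\begin{condition}\label{c:noise}
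The rows of $\E$ are independent $N(\mathbf 0,\boldsymbol\Sigma/n)$ vectors, with $\norm{\boldsymbol\Sigma}_2\le\sigma^2$.
\end{condition}

\begin{condition}\label{c:re}
There is $\kappa\in(0,1]$ such that $\norm{\X\bh}_2\ge\kappa\norm{\bh_I}_2$ whenever $\norm{\bh_{I^c}}_1\le3\norm{\bh_I}_1$.
\end{condition}

The factor $1/n$ in Condition~\ref{c:noise} comes from our scaling. We bound the operator norm of $\boldsymbol\Sigma$, whereas \citet{chen2020} bound only its diagonal. Condition~\ref{c:re} is the restricted eigenvalue condition of \citet{bickel2009} for a single lasso regression with support $I$. We need no upper restricted eigenvalue, cone invertibility or irrepresentable condition.

Fix $\alpha\ge1$ and a penalty level
\begin{equation}\label{eq:lambda}
\lambda\ge40\tau,\qquad \tau=2\sigma\{2\alpha\log(2p+2q)/n\}^{1/2}.
\end{equation}
With $\omega_u=\sqrt{s_u}/\kappa$ and $\omega_v=\sqrt{s_v}$, define the accuracy and the threshold
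\[
\eta=\lambda(\omega_u+\omega_v),\qquad T=\lambda\omega_u\omega_v .
\]
Note that $\eta\le2T$. All our results for model \eqref{eq:model} hold on the single event
\begin{equation}\label{eq:event}
\cA=\Big\{|\bw\tr\X\tr\E\bz|\le\tau\big(\norm{\bw}_1\norm{\bz}_2+\norm{\X\bw}_2\norm{\bz}_1\big)\text{ for all }\bw,\bz\Big\},
\end{equation}
which has probability at least $1-(p+q)^{-\alpha}$ by Lemma~\ref{lem:noise}. Numerical constants are given so that the proofs can be checked, and are far from optimized.

\subsubsection{Main Results}

We begin with one extraction. Let $\theta_k=d_k^*/\min(d_{k-1}^*-d_k^*,\,d_k^*-d_{k+1}^*)\in[1,\infty]$, where $d_0^*=\infty$ and $d_{r^*+1}^*=0$.

\begin{theorem}[No spurious local solutions]\label{th:one}
Assume Conditions~\ref{c:noise}--\ref{c:re}, \eqref{eq:lambda} and $d_{r^*}^*\ge25T$. The following hold on $\cA$.

(a) Every $\lambda$-stable pair $(\bu,\bv)$ for $\Y$, with strength $d$, satisfies
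\[
\norm{\M\bv-d\X\bu}_2+\norm{\M\tr\X\bu-d\bv}_2\le2\eta .
\]
Moreover, there is $k\le r^*$ such that $|d-d_k^*|\le2\eta$ and
\[
\norm{\X(d\bu\bv\tr-\bC_k^*)}_F\le6\theta_k\eta .
\]

(b) Every nonzero coordinatewise minimum $\widehat\bC$ of CURE for $\Y$ satisfies $\norm{\X(\widehat\bC-\bC_k^*)}_F\le37\theta_kT$ for some $k\le r^*$.

If $r^*=1$, both errors are at most $52T$ without any condition on $d_1^*$.
\end{theorem}

For well-conditioned designs, the minimax lower bound of \citet{ma2020} for the squared error has order
\begin{equation}\label{eq:minimax}
\sigma^2\{r^*(s_u+s_v)+s_u\log(ep/s_u)+s_v\log(eq/s_v)\}/n .
\end{equation}
When $r^*=1$ we have $\theta_1=1$. With $\lambda=40\tau$, part (a) then shows that every stable pair is minimax optimal up to a constant, provided that $\log(p/s_u)$ and $\log(q/s_v)$ are of order $\log(p+q)$. In the same case, every nonzero coordinatewise minimum of CURE attains, in prediction loss, the rate that \citet{chen2020} obtained for the global minimum. The bound for CURE is larger than in (a) because its two thresholds are inflated by $\norm{\bv}_1$ and $\norm{\bu}_1$.

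The idea of the proof is short. Put $\ba=\X\bu$. The two lasso conditions bound $\norm{\M\bv}_2$ by about $d+\lambda\omega_u$, and $\norm{\M\tr\ba}_2$ by about $d+\lambda\omega_v$. Since $\M=\M\M^+\M$,
\begin{equation}\label{eq:cross}
d_{r^*}^*\;\ba\tr\M\bv\le\norm{\M\bv}_2\norm{\M\tr\ba}_2 .
\end{equation}
Thresholding forces $\ba\tr\M\bv\approx d\gtrsim\lambda$, so \eqref{eq:cross} gives $d_{r^*}^*\lesssim d+T$. A stable pair of small strength can therefore exist only when the signal has a singular value of order $T$ or less. At that level such pairs do occur.

\begin{proposition}[Sharpness of the threshold]\label{pr:sharp}
Let $\X=\Id_p$, so that $\kappa=1$, and assume \eqref{eq:lambda}. For all $s_u\le p$ and $s_v\le q$ there is a unit-rank $\bC^*$ with $d_1^*\ge T/16$ that has the following property. On $\cA$, the pair $(\one_1,\one_1)$ is $\lambda$-stable, sequential pursuit stops after extracting it, and $\norm{\widehat\bC-\bC^*}_F^2\ge d_1^{*2}-16\lambda^2$.
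\end{proposition}

The threshold also matches a known computational barrier. Take $\X=\Id$, $p=q$ and $s_u=s_v=s=p^a$ with $a<1/2$. Under the planted clique hypothesis, no polynomial-time test detects an $s\times s$ block whose entries are $p^{-b}$ noise standard deviations, for any $b>0$ \citep{mawu2015}. Such a block has singular value $p^{-b}T$ up to a logarithmic factor. In this regime, spurious solutions disappear at essentially the signal strength where efficient estimation becomes possible.

Theorem~\ref{th:one} cannot be applied again after a deflation. The residual signal has small nonzero singular values, left by the estimation error, and its support includes every falsely selected variable. It may well have stable pairs that correspond to no true layer. Our main result shows that they do no harm.

\begin{theorem}[Every run of sequential pursuit is accurate]\label{th:seq}
Assume Conditions~\ref{c:noise}--\ref{c:re} and \eqref{eq:lambda}. Let $1\le r\le r^*$ and $\cR=r\eta^2+\sum_{k>r}d_k^{*2}$, and suppose that
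\begin{equation}\label{eq:signal}
d_r^*\ge C_0\,(T+\cR/\eta),\qquad C_0=10^4 .
\end{equation}
On $\cA$, every run of \eqref{eq:seq} stops after $K\le r+29\cR/\lambda^2$ extractions and has the following properties.

(a) $\norm{\X(\widehat\bC-\bC^*)}_F^2\le\sum_{k>r}d_k^{*2}+8r\eta^2$.

(b) Exactly $r$ of the strengths $\widehat d_k$ are at least $d_r^*/3$. The squares of the others sum to at most $22\cR$.

(c) The total weight on irrelevant variables obeys
\[
\sum_{k\le K}\widehat d_k\big(\norm{\widehat\bu_{k,I^c}}_1+\norm{\widehat\bv_{k,J^c}}_1\big)\le64\cR/\lambda .
\]
\end{theorem}

Take $r=r^*$ and $\lambda=40\tau$, and regard $\kappa$ and $\alpha$ as constants. The theorem then says that
\[
d_{r^*}^*\gtrsim\sigma\big(\sqrt{s_us_v}+r^*\sqrt{s_u+s_v}\big)\sqrt{\frac{\log(p+q)}n}
\]
implies, for all runs simultaneously,
\[
\norm{\X(\widehat\bC-\bC^*)}_F^2\lesssim\frac{\sigma^2r^*(s_u+s_v)\log(p+q)}n .
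\]
This is \eqref{eq:minimax} up to at most one logarithmic factor. If $r^{*2}\le\min(s_u,s_v)$, then $r^*\eta\le2T$, and the signal condition is the sharp one of Proposition~\ref{pr:sharp}. Neither the condition nor the bound involves eigengaps or the ratio $d_1^*/d_{r^*}^*$. By comparison, \citet{ma2020} assume that this ratio is bounded and use a spectral initialization, while \citet{yu2020} need the rank, bounds on the sparsity levels and a start close to $\bC^*$. Choosing $r<r^*$ allows for weak layers, whose energy enters (a) with leading constant one.

The output may contain small corrective layers. Truncating the SVD of $\X\widehat\bC$ gives $r^*$ orthogonal layers and at most doubles the error norm. Part (c) also yields a bound on the coefficients. Suppose that $\kappa'\norm{\bh}_2\le\norm{\X\bh}_2+s^{-1/2}\norm{\bh_{I^c}}_1$ for all $\bh$, with $s\ge\cR/\lambda^2$. This holds with high probability for well-conditioned Gaussian designs when $n\gtrsim s\log p$ \citep{raskutti2010}. Applying it to each column and using Minkowski's inequality gives $\kappa'\norm{\widehat\bC-\bC^*}_F\le67\sqrt{\cR}$.

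The proof writes each residual signal as a nearly sparse low-rank matrix plus a remainder. It follows a potential that adds the squared norm of the remainder to a weighted measure of the mass that the low-rank part places outside $I\times J$. Every stable pair either lowers this potential, or lowers the rank by one and raises the potential by at most $8\eta^2$. The rank is lowered by Wedderburn's formula \citep{chu1995}, which appears in sparse PCA as Schur complement deflation \citep{mackey2008}. We use it only in the analysis.

\section{Global Guarantees for Stagewise Learning}\label{sec:stage}

\subsection{Contended Stagewise Learning with Balanced Steps}

In the contended stagewise learning of \citet{chen2020}, which builds on \citet{zhao2007}, small moves in the two blocks compete and only the best one is executed. We keep this rule. We change the normalization from $\norm{\bu}_1=\norm{\bv}_1=1$ to $\norm{\X\bu}_2=\norm{\bv}_2=1$, so that both blocks face the same threshold relative to the noise. We also rescale each block optimally before it moves, and lower the penalty along a given grid.

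For a response matrix $\Z$ and a normalized pair $(\bu,\bv)$, let $d=\bu\tr\X\tr\Z\bv$ and $\Gamma=d-\lambda\norm{\bu}_1-\lambda\norm{\bv}_1$. The two block objectives are
\[
L_u(\bw)=\tfrac12\norm{\X\bw}_2^2-\bw\tr\X\tr\Z\bv+\lambda\norm{\bw}_1,\qquad
L_v(\bz)=\tfrac12\norm{\bz}_2^2-\bu\tr\X\tr\Z\bz+\lambda\norm{\bz}_1 .
\]
The inputs are levels $\lambda^1>\dots>\lambda^L$ and a step size $0<\epsilon\le\lambda^L/8$.

\medskip\noindent\textbf{(I) Initialization.} Set $\lambda=\lambda^1$ and take any normalized pair with $\Gamma>0$. If $\norm{\X\tr\Z}_{\max}>2\lambda^1$, the entry of $\X\tr\Z$ of largest magnitude provides such a pair $(\one_j,\pm\one_k)$.

\medskip\noindent\textbf{(II) Deletion.} Put $\bw=(d-\lambda\norm{\bu}_1)\bu$ and $\bz=(d-\lambda\norm{\bv}_1)\bv$. Suppose that a nonzero entry of $\bw$ or $\bz$, of magnitude below $\epsilon$, can be set to zero without increasing the objective of its block. Then do so, normalize the changed vector to obtain the new $\bu$ or $\bv$, and repeat (II).

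\medskip\noindent\textbf{(III) Contended Update.} Otherwise, among the proposals $\bw\pm\epsilon\one_j$ and $\bz\pm\epsilon\one_k$, find the one that lowers the objective of its block the most. If the decrease is at least $\epsilon^2/2$, execute it, normalize, and return to (II). If not, record $(\bu,\bv)$ and return to (II) with the next level, stopping after $\lambda^L$.

\subsection{Computational Complexity and Accuracy}

\begin{theorem}\label{th:stage}
Let $\Z=\R+\E$ for any matrix $\R$, and let $\lambda^L\ge40\tau$. On $\cA$, the procedure makes at most $5\norm{\R}_2^2/\epsilon^2$ updates over the whole path, each costing $O(n(p+q))$ operations. For every $l$, the pair recorded at level $\lambda^l$ is $\lambda^l$-stable for $\Z$.
\end{theorem}

Suppose that Condition~\ref{c:re} holds and $d_{r^*}^*\ge25\lambda^1\omega_u\omega_v$. Since $\norm{\bu_1^*}_1\le\omega_u$ and $\norm{\bv_1^*}_1\le\omega_v$, we have on $\cA$
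\[
\omega_u\omega_v\norm{\X\tr\Y}_{\max}\ge d_1^*-\tau(\omega_u+\omega_v)>2\lambda^1\omega_u\omega_v .
\]
The single-entry start is therefore admissible, and every recorded point of the path satisfies Theorem~\ref{th:one}(a) at its own level. The step size need not tend to zero, because $\epsilon=\lambda^L/8$ already gives the full statistical accuracy.

With $L=1$ and $\epsilon=\lambda/8$, the procedure can serve as the solver in \eqref{eq:seq}, and Theorem~\ref{th:seq} applies to the result. We show in Section~\ref{app:stage} that each extraction then takes at most $320\norm{\M}_F^2/\lambda^2$ updates. Neither this bound nor the bound on the number of extractions grows with the ambient dimensions.

\subsection{Extension to Tensors}

\citet{he2018} and \citet{chen2020} propose stagewise learning for sparse tensor factorization, where there are more than two blocks. Consider
\[
\mathcal Y=d^*\,\bu_1^*\otimes\dots\otimes\bu_m^*+\mathcal E\in\mathbb R^{p_1\times\dots\times p_m},\qquad m\ge2,
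\]
where $\bu_j^*$ is an $s_j$-sparse unit vector and $\mathcal E$ has independent $N(0,\sigma^2/n)$ entries. For unit vectors $\bu_1,\dots,\bu_m$, let $\by_j$ be the contraction of $\mathcal Y$ with all of them except $\bu_j$, and let $d=\inner{\mathcal Y,\otimes_j\bu_j}$. Call the tuple $\lambda$-stable if for each $j$ there are $t_j\ge0$ and $\bz_j\in\partial\norm{\bu_j}_1$ with $\norm{\by_j-t_j\bu_j-\lambda\bz_j}_\infty\le\lambda/8$.

\begin{theorem}\label{th:tensor}
Define $\tau$ as in \eqref{eq:lambda} with $p+q$ replaced by $\sum_jp_j$. Let $\lambda\ge20m\tau$ and $d^*\ge3^m\lambda\prod_j\sqrt{s_j}$. With probability at least $1-(\sum_jp_j)^{-\alpha}$, every $\lambda$-stable tuple satisfies
\[
\norm{d\,\otimes_j\bu_j-d^*\otimes_j\bu_j^*}_F^2\le3^m\lambda^2\sum_{j=1}^ms_j .
\]
\end{theorem}

Again the product of the sparsity levels gives the threshold and their sum gives the rate. For fixed $m$ and equal sparsity levels $s\le\sqrt{p_j}$, the order $s^{m/2}$ is the conjectured computational threshold \citep{luo2022}. \citet{lovig2025} reach it by local search for signals with entries in $\{0,\pm1\}$, starting from two correct coordinates. Theorem~\ref{th:tensor} covers arbitrary sparse signals and all stable tuples.

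\section{Discussion}\label{sec:disc}

Above the signal strength at which sparse factorization is believed to become tractable, the choice of local solver is statistically immaterial. Any method that reaches a stable pair can be combined with plain deflation, and the result is nearly minimax optimal.

Several questions remain. We do not know whether the term $r\eta$ in \eqref{eq:signal} is needed when $r^2>\min(s_u,s_v)$. Our sparsity levels refer to the union of the supports of the layers, whereas \citet{chen2020} count each layer separately. With tied singular values a stable pair can mix several layers, but under eigengaps a layerwise version should be possible. The tensor result is limited to unit rank, and we have not treated generalized linear models or missing responses. Finally, this paper is theoretical, and our constants are too conservative to guide tuning.

\clearpage
\appendix
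\numberwithin{equation}{section}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

From now on $\norm{\cdot}$ without a subscript is the Euclidean norm of a vector. By treating vectors inside and outside the cone separately, Condition~\ref{c:re} gives, for every $\bh\in\mathbb R^p$,
\begin{equation}\label{eq:compat}
\norm{\bh_I}_1\le\omega_u\norm{\X\bh}+\tfrac13\norm{\bh_{I^c}}_1,\qquad
\norm{\bh}_1\le\omega_u\norm{\X\bh}+\tfrac43\norm{\bh_{I^c}}_1 .\tag{S}
\end{equation}
The same inequalities hold with $(\X,I,\omega_u)$ replaced by $(\Id_q,J,\omega_v)$. Since the columns of $\X$ have unit length, every normalized pair has $\norm{\bu}_1\ge1$ and $\norm{\bv}_1\ge1$.

\section{Proof for a single layer}

\subsection{Lemma \ref{lem:noise} and its proof}

\begin{lemma}\label{lem:noise}
Under Condition~\ref{c:noise}, $P(\cA)\ge1-(p+q)^{-\alpha}$.
\end{lemma}

\begin{proof}
We combine the comparison argument behind Chevet's inequality with peeling; see \citet{vershynin2018} for the Gaussian tools. By homogeneity and symmetry, it suffices to bound $W_{\bu,\bv}=\ba\tr\E\bv$ from above over normalized pairs, where $\ba=\X\bu$. The inequality $1-xy\le(1-x)+(1-y)$ for $x,y\le1$ gives
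\begin{equation}\label{eq:incr}
\norm{\ba\bv\tr-\ba'\bv'^{\rm T}}_F^2\le\norm{\ba-\ba'}^2+\norm{\bv-\bv'}^2
\end{equation}
for unit vectors. The increments of $W$ are therefore dominated by those of $\sigma n^{-1/2}(\bg_1\tr\X\bu+\bg_2\tr\bv)$, where $\bg_1,\bg_2$ are independent standard Gaussian vectors.

Put $H=\alpha\log(2p+2q)$. For an integer $j\ge2$, let $W_j$ be the supremum of $W$ over normalized pairs with $\norm{\bu}_1+\norm{\bv}_1\le j+1$. The Sudakov--Fernique inequality yields
\[
\mathrm E W_j\le\sigma n^{-1/2}(j+1)\,\mathrm E\max(\norm{\X\tr\bg_1}_\infty,\norm{\bg_2}_\infty)\le(j+1)\sigma\sqrt{2H/n}.
\]
By Gaussian concentration, $W_j$ exceeds its mean by $(j/2)\sigma\sqrt{2H/n}$ with probability at most $e^{-j^2H/4}\le e^{-(j-1)H}$. These probabilities sum to at most $2e^{-H}\le(p+q)^{-\alpha}$. Outside the exceptional events, $W_j\le j\tau$ for all $j\ge2$. Taking $j=\lfloor\norm{\bu}_1+\norm{\bv}_1\rfloor$ finishes the proof.
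\end{proof}

\subsection{Lemma \ref{lem:basic} and its proof}

Let $\Z=\bS+\Del+\E$ with $\bS=\X\B$, where $\B$ and $\Del$ are arbitrary. For a stable pair $(\bu,\bv)$ for $\Z$, with strength $d$, write
\begin{gather*}
\ba=\X\bu,\qquad \mu=\ba\tr\bS\bv,\qquad e=\ba\tr\E\bv,\qquad \bff=\bS\bv-\mu\ba,\qquad \bg=\bS\tr\ba-\mu\bv,\\
N=\norm{\bu}_1+\norm{\bv}_1,\qquad N_0=\norm{\bu_{I^c}}_1+\norm{\bv_{J^c}}_1,\\
\beta_u=\norm{(\B\bv)_{I^c}}_1,\qquad \beta_v=\norm{(\bS\tr\ba)_{J^c}}_1 .
\end{gather*}
Then $\bff\perp\ba$, $\bg\perp\bv$ and $d=\mu+\ba\tr\Del\bv+e$. The next lemma tests the optimality conditions against a competitor, as in the sharp oracle inequalities of \citet{klt2011}.

\begin{lemma}\label{lem:basic}
Assume Condition~\ref{c:re}, and let the pair be $(\lambda_u,\lambda_v)$-stable with $\lambda_u,\lambda_v\ge\lambda\ge40\tau$. On $\cA$, we have $t_u,t_v\le d$ and
\begin{equation}\label{eq:size}
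d\ge\tfrac78\max(\lambda_u\norm{\bu}_1,\lambda_v\norm{\bv}_1)\ge\tfrac78\lambda,\qquad |e|\le\tau N\le d/16 .
\end{equation}
Put $b_u=\frac54\lambda_u\omega_u+\tau\norm{\bv}_1$ and $b_v=\frac54\lambda_v\omega_v+\tau\norm{\bu}_1$. If $\mu\ge0$, then
\begin{equation}\label{eq:basic}
\begin{aligned}
\inner{\bff,\bff+\Del\bv}+\tfrac13\lambda_u\mu\norm{\bu_{I^c}}_1&\le b_u\norm{\bff}+\tfrac53\lambda_u\beta_u,\\
\inner{\bg,\bg+\Del\tr\ba}+\tfrac13\lambda_v\mu\norm{\bv_{J^c}}_1&\le b_v\norm{\bg}+\tfrac53\lambda_v\beta_v .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Testing the first line of \eqref{eq:stable} against $\bu$ gives $d-t_u\ge\frac78\lambda_u\norm{\bu}_1$. Testing the second against $\bv$ gives $d-t_v\ge\frac78\lambda_v\norm{\bv}_1$. Hence $t_u,t_v\le d$ and $\lambda N\le16d/7$, and \eqref{eq:size} follows from \eqref{eq:event}.

Next let $\bh=\B\bv-\mu\bu$, so that $\X\bh=\bff\perp\ba$. Testing \eqref{eq:stable} against $\bh$ gives
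\[
\inner{\bff,\Z\bv}\le\lambda_u\bz_u\tr\bh+\tfrac18\lambda_u\norm{\bh}_1 .
\]
On $\cA$ we have $|\inner{\bff,\E\bv}|\le\frac18\lambda_u\norm{\bh}_1+\tau\norm{\bv}_1\norm{\bff}$. Since $\mu\ge0$ and $\bz_u\in\partial\norm{\bu}_1$,
\[
\bz_u\tr\bh\le\norm{\bh_I}_1+\beta_u-\mu\norm{\bu_{I^c}}_1,\qquad
\norm{\bh_{I^c}}_1\le\beta_u+\mu\norm{\bu_{I^c}}_1 .
\]
Using $\inner{\bff,\bS\bv}=\norm{\bff}^2$, we obtain
\[
\inner{\bff,\bff+\Del\bv}\le\lambda_u\big(\tfrac54\norm{\bh_I}_1+\tfrac54\beta_u-\tfrac34\mu\norm{\bu_{I^c}}_1\big)+\tau\norm{\bv}_1\norm{\bff}.
\]
By \eqref{eq:compat}, $\norm{\bh_I}_1\le\omega_u\norm{\bff}+\frac13(\beta_u+\mu\norm{\bu_{I^c}}_1)$. This gives the first line of \eqref{eq:basic}. The second follows in the same way, by testing the second line of \eqref{eq:stable} against $\bg$.
\end{proof}

\subsection{Proof of Theorem \ref{th:one}}

We treat both parts together. In (a), $\lambda_u=\lambda_v=\lambda$. In (b), $\lambda_u=\lambda\norm{\bv}_1$ and $\lambda_v=\lambda\norm{\bu}_1$. Apply Lemma~\ref{lem:basic} with $\B=\bC^*$ and $\Del=\mathbf 0$. Then $\beta_u=\beta_v=0$ and $\mu=d-e\ge\frac{15}{16}d\ge\frac45\lambda_u\norm{\bu}_1$. From \eqref{eq:basic},
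\[
\norm{\bff}\le b_u,\qquad \tfrac13\lambda_u\mu\norm{\bu_{I^c}}_1\le b_u^2/4 .
\]
Together with \eqref{eq:compat}, this gives $\norm{\bu}_1^2\le\omega_u\norm{\bu}_1+\frac54(b_u/\lambda_u)^2$. Therefore
\begin{equation}\label{eq:l1}
\norm{\bu}_1\le\omega_u+\tfrac{\sqrt5}2\,b_u/\lambda_u\le2.4\,\omega_u+1.2\,\tau\norm{\bv}_1/\lambda_u .
\end{equation}
The same bounds hold with the two sides exchanged. Adding the two versions of \eqref{eq:l1} gives $N\le2.5(\omega_u+\omega_v)$, so $\tau N\le\eta/16$. In case (b), \eqref{eq:l1} also gives $\norm{\bu}_1\le2.5\omega_u$ and $\norm{\bv}_1\le2.5\omega_v$.

Let $\bar\eta=\lambda_u\omega_u+\lambda_v\omega_v$. It equals $\eta$ in case (a), and $\eta\le\bar\eta\le5T$ in both cases. We have
\begin{equation}\label{eq:resid}
\norm{\M\bv-d\ba}+\norm{\M\tr\ba-d\bv}\le b_u+b_v+2|e|\le\tfrac54\bar\eta+3\tau N\le\tfrac32\bar\eta .
\end{equation}

We now exclude small strengths. By \eqref{eq:size}, $\norm{\M\bv}\le\mu+b_u\le\frac54(d+\lambda_u\omega_u)$, and likewise $\norm{\M\tr\ba}\le\frac54(d+\lambda_v\omega_v)$. In both cases $d\ge\frac78\lambda_u\lambda_v/\lambda$. Inequality \eqref{eq:cross} and $\mu\ge\frac{15}{16}d$ thus give
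\[
d_{r^*}^*\le\tfrac53\big(d+\bar\eta+\tfrac87T\big)\le\tfrac53(d+7T).
\]
As $d_{r^*}^*\ge25T$, it follows that $d\ge8T>\frac32\bar\eta$.

Consider the symmetric matrix $\mathbf H=\left(\begin{smallmatrix}\mathbf 0&\M\\ \M\tr&\mathbf 0\end{smallmatrix}\right)$, whose nonzero eigenvalues are $\pm d_k^*$, and the unit vector $\by=(\ba,\bv)/\sqrt2$. By \eqref{eq:resid}, $\rho=\norm{\mathbf H\by-d\by}\le3\bar\eta/(2\sqrt2)<d$. An eigenvalue nearest to $d$ lies within $\rho$ of $d$, so it is some $d_k^*$.

Suppose that $\theta_k<\infty$, since otherwise nothing remains to prove. Every other eigenvalue is at distance at least $d_k^*/(2\theta_k)$ from $d$. Hence the acute angle $\phi$ between $\by$ and $\pm(\X\bu_k^*,\bv_k^*)$ satisfies $\sin\phi\le2\theta_k\rho/d_k^*$. By \eqref{eq:incr},
\[
\norm{\ba\bv\tr-\X\bu_k^*\bv_k^{*\rm T}}_F^2\le4(1-\cos\phi)\le4\sin^2\phi .
\]
Consequently $\norm{\X(d\bu\bv\tr-\bC_k^*)}_F\le\rho+4\theta_k\rho\le6\theta_k\bar\eta$. This proves (a). For (b), use $\bar\eta\le5T$ and $d-\widehat d=\lambda\norm{\bu}_1\norm{\bv}_1\le6.25T$.

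Finally, let $r^*=1$ and $d_1^*<25T$. Since $d\le\frac{16}{15}\mu\le\frac{16}{15}d_1^*$, either error is at most $d+d_1^*\le52T$. If $r^*=1$ and $d_1^*\ge25T$, the same bound follows from (a) and (b). \qed

\subsection{Proof of Proposition \ref{pr:sharp}}

Let $\bar\bu$ and $\bar\bv$ have the form $(8,1,\dots,1,0,\dots,0)\tr$, with $s_u$ and $s_v$ nonzero entries. Put $\bC^*=(\lambda/16)\bar\bu\bar\bv\tr$, so that $d_1^*\ge T/16$. The $(1,1)$ entry of $\bC^*$ is $4\lambda$, and all others lie in $[0,\lambda/2]$. On $\cA$ we have $\norm{\E}_{\max}\le2\tau\le\lambda/20$. Thus $Y_{11}>3\lambda$, and all other entries of $\Y$ are below $\lambda$ in magnitude. The pair $(\one_1,\one_1)$ satisfies \eqref{eq:stable} with $t_u=t_v=Y_{11}-\lambda$. After its extraction the stopping rule is met, and only the $(1,1)$ entry has been estimated. \qed

\section{Proof for the sequential pursuit}

In this section we work on $\cA$ under the assumptions of Theorem~\ref{th:seq}. Put $D=d_r^*$ and $\delta=10^{-4}$. Since $\cR\ge r\eta^2$, condition \eqref{eq:signal} implies
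\begin{equation}\label{eq:small}
T\le\delta D,\qquad \eta\le\sqrt{\cR}\le\sqrt{r\cR}\le\cR/\eta\le\delta D .
\end{equation}

A \emph{decomposition} of an $n\times q$ matrix $\R$ is a pair $(\B,\Del)$ such that $\R=\bS+\Del$, where $\bS=\X\B$ and $\rank(\B)=\rank(\bS)$. Denote this common rank by $\nu$. Let $d_{\min}(\bS)$ be the smallest nonzero singular value of $\bS$, with $d_{\min}(\mathbf 0)=\infty$. Define
\[
\ell_u=\sum_{i\notin I}\norm{\B\tr\one_i},\qquad
\ell_v=\sum_{j\notin J}\norm{\bS\one_j},\qquad
\Phi=\norm{\Del}_F^2+7\eta\sqrt\nu\Big(\frac{\ell_u}{\omega_u}+\frac{\ell_v}{\omega_v}\Big).
\]
The decomposition is \emph{regular} if $\Phi\le8\cR$ and $d_{\min}(\bS)\ge D/2$. The first lemma below records consequences of regularity, and the second follows a decomposition through one extraction.

\subsection{Lemma \ref{lem:reg} and its proof}

\begin{lemma}\label{lem:reg}
A regular decomposition satisfies $\norm{\Del}_F\le\sqrt{8\cR}$ and $\lambda(\ell_u+\ell_v)\le\frac87\cR$. For all $\bz$ and $\by$,
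\begin{equation}\label{eq:eff}
\norm{\B\bz}_1\le2\omega_u\norm{\bS\bz},\qquad \norm{\bS\tr\by}_1\le2\omega_v\norm{\bS\tr\by}.
\end{equation}
If $\nu\ge1$, then $\norm{\X\tr(\R+\E)}_{\max}>3\lambda$.
\end{lemma}

\begin{proof}
The claims are immediate when $\nu=0$, so let $\nu\ge1$. The first two bounds follow from $\Phi\le8\cR$ and $\eta\ge\lambda\max(\omega_u,\omega_v)$. By \eqref{eq:small}, both $\ell_u/\omega_u$ and $\ell_v/\omega_v$ are at most $\frac87\delta D$.

Since $\B$ and $\bS=\X\B$ have equal rank, they have the same row space, and $\B=\B\bS^+\bS$. Hence
\[
\norm{(\B\bz)_{I^c}}_1\le\ell_u\norm{\bS^+\bS\bz}\le(2\ell_u/D)\norm{\bS\bz}\le3\delta\omega_u\norm{\bS\bz}.
\]
Likewise, $\norm{(\bS\tr\by)_{J^c}}_1\le\ell_v\norm{\bS\bS^+\by}\le3\delta\omega_v\norm{\bS\tr\by}$. Now \eqref{eq:eff} follows from \eqref{eq:compat}.

By \eqref{eq:eff}, a leading singular pair of $\bS$ has the form $(\X\bw,\bz)$ with $\norm{\bw}_1\le2\omega_u$ and $\norm{\bz}_1\le2\omega_v$. Therefore
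\[
4\omega_u\omega_v\norm{\X\tr(\R+\E)}_{\max}\ge\bw\tr\X\tr(\R+\E)\bz\ge D/2-\sqrt{8\cR}-\eta/20>12T,
\]
which is the last claim.
\end{proof}

\subsection{Lemma \ref{lem:step} and its proof}

\begin{lemma}\label{lem:step}
Let $(\B,\Del)$ be a regular decomposition of $\R$, and let $(\bu,\bv)$ be $\lambda$-stable for $\R+\E$, with strength $d$. Then there are a decomposition $(\B',\Del')$ of $\R-d\X\bu\bv\tr$ and a number $\pi\ge\lambda dN_0/8$ such that
\begin{equation}\label{eq:step}
\Phi'+\pi\le\Phi+8\eta^2(\nu-\nu'),\qquad d_{\min}(\bS')^2\ge d_{\min}(\bS)^2-8\pi .
\end{equation}
Moreover, either $\nu'=\nu$ and $\pi\ge\frac38d^2$, or $\nu'=\nu-1$ and $d\ge D/3$.
\end{lemma}

\begin{proof}
We use the notation of Lemma~\ref{lem:basic}. Because $\lambda N_0\le16d/7$, the bound $\pi\ge\frac38d^2$ implies $\pi\ge\lambda dN_0/8$. There are three cases.

\medskip\noindent\emph{Case 1: $\mu\le d/4$.} Here the pair mainly fits the remainder. This case includes $\nu=0$. Keep $\B'=\B$ and set $\Del'=\Del-d\ba\bv\tr$. By \eqref{eq:size},
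\[
\norm{\Del'}_F^2-\norm{\Del}_F^2=d^2-2d(d-\mu-e)\le-\tfrac38d^2 .
\]
The lemma holds with $\pi=\frac38d^2$.

\medskip
In the other two cases $\mu>d/4$, so $\nu\ge1$ and $\mu>7\lambda/32$. Put $F=\norm{\bS\bv}$ and $G=\norm{\bS\tr\ba}$, both of which are at least $\mu$. As in \eqref{eq:cross},
\begin{equation}\label{eq:FG}
FG\ge D\mu/2 .
\end{equation}

\medskip\noindent\emph{Case 2: $d/4<\mu<D/400$.} We show that $\bS$ and $\Del$ must then cancel along $\bv$ or $\ba$, and we use this cancellation to pay for the step.

Test the first line of \eqref{eq:stable} against $\B\bv$. With \eqref{eq:event}, \eqref{eq:size} and \eqref{eq:eff}, this gives
\begin{equation}\label{eq:F}
F^2+\inner{\bS\bv,\Del\bv}\le t_u\mu+\big(\tfrac98\lambda+\tau\big)\norm{\B\bv}_1+\tau\norm{\bv}_1F\le(3\lambda\omega_u+5\mu)F .
\end{equation}
Here we used $t_u\mu\le dF$, $\tau\norm{\bv}_1\le d/16$ and $d<4\mu$. Testing the second line against $\bS\tr\ba$ gives, in the same way,
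\begin{equation}\label{eq:G}
G^2+\inner{\bS\tr\ba,\Del\tr\ba}\le(3\lambda\omega_v+5\mu)G .
\end{equation}
Thus $F,G\le5\mu+6\sqrt{\cR}\le D/40$. By \eqref{eq:FG}, $F,G\ge20\mu$. Substituting this back gives $F,G\le8\sqrt{\cR}$.

Suppose first that $F/\omega_u\ge G/\omega_v$. By \eqref{eq:FG} and \eqref{eq:small},
\[
\frac{F^2}{\omega_u^2}\ge\frac{FG}{\omega_u\omega_v}\ge\frac{\lambda\mu D}{2T}\ge\frac{7\lambda^2}{64\delta}\ge144\lambda^2 .
\]
Hence $3\lambda\omega_u+5\mu\le F/2$, and \eqref{eq:F} yields $\inner{\bS\bv,\Del\bv}\le-F^2/2$. Let $\gamma=4\mu^2/F^2\le1/100$, and define
\[
\B'=\B(\Id-\gamma\bv\bv\tr),\qquad \Del'=\Del+(\gamma\bS\bv-d\ba)\bv\tr .
\]
This is a decomposition of $\R-d\ba\bv\tr$ of rank $\nu$. Expanding the square and using $2d\mu\le2\mu^2+d^2/2$,
\begin{align*}
\norm{\Del'}_F^2-\norm{\Del}_F^2
&=2\gamma\inner{\bS\bv,\Del\bv}-2d(d-\mu-e)+\gamma^2F^2-2\gamma d\mu+d^2\\
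&\le-\gamma(1-\gamma)F^2+2d\mu-\tfrac78d^2\le-\tfrac32\mu^2-\tfrac38d^2 .
\end{align*}
The quantity $\ell_u$ does not increase, because $\Id-\gamma\bv\bv\tr$ is a contraction. To bound the change in $\ell_v$, note that $\norm{\bv}_1\le5\mu/\lambda$ by \eqref{eq:size} and $\mu/F\le2G/D$ by \eqref{eq:FG}. Therefore
\[
\ell_v'-\ell_v\le\gamma F\norm{\bv}_1\le\frac{40\mu^2G}{\lambda D},\qquad\text{while}\qquad
\frac G{\omega_v}\le\frac{F+G}{\omega_u+\omega_v}\le\frac{16\lambda\sqrt{\cR}}\eta .
\]
The second term of $\Phi$ thus grows by at most $4480\mu^2\sqrt{r\cR}/D\le\mu^2/2$, where we used $\nu\le r$.\footnote{All decompositions in this section are understood to have rank $\nu\le r$. This holds initially, and the rank never increases.} So $\Phi'+\pi\le\Phi$ with $\pi=\mu^2+\frac38d^2$. Finally,
\[
\bS'\bS'^{\rm T}=\bS\bS\tr-(2\gamma-\gamma^2)\bS\bv\bv\tr\bS\tr .
\]
By Weyl's inequality, $d_{\min}^2$ falls by at most $2\gamma F^2=8\mu^2\le8\pi$.

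If instead $F/\omega_u<G/\omega_v$, take $\gamma=4\mu^2/G^2$ and
\[
\B'=\B-\gamma\bu\ba\tr\bS,\qquad \bS'=(\Id-\gamma\ba\ba\tr)\bS,\qquad \Del'=\Del+\ba(\gamma\bS\tr\ba-d\bv)\tr .
\]
Since $\B'=(\Id-\gamma\bu\ba\tr\X)\B$, we have $\nu=\rank(\bS')\le\rank(\B')\le\nu$. Now $\ell_v$ does not increase and $\ell_u'-\ell_u\le\gamma G\norm{\bu}_1$. The preceding computation applies with the two sides exchanged and with \eqref{eq:G} in place of \eqref{eq:F}.

\medskip\noindent\emph{Case 3: $\mu>d/4$ and $\mu\ge D/400$.} Here the pair removes a full layer. Put $\zeta^2=\norm{\bff}^2+\norm{\bg}^2$, $\beta=\beta_u+\beta_v$ and
\[
Q=\inner{\bff,\bff+\Del\bv}+\inner{\bg,\bg+\Del\tr\ba}.
\]
Adding the two lines of \eqref{eq:basic},
\[
Q+\tfrac13\lambda\mu N_0\le\big(\tfrac54\eta+\tau N\big)\zeta+\tfrac53\lambda\beta
\le\tfrac14\zeta^2+\tfrac{25}8\eta^2+2(\tau N)^2+\tfrac53\lambda\beta .
\]
By \eqref{eq:compat}, $\lambda N\le\eta+\frac43\lambda N_0$. Multiply this by $2\lambda N$, and use $2\lambda N\eta\le(\lambda N)^2+\eta^2$ and $\lambda N\le64\mu/7$. We get $(\lambda N)^2\le\eta^2+25\lambda\mu N_0$, and so
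\[
e^2\le(\tau N)^2\le\eta^2/1600+\lambda\mu N_0/64 .
\]
Combining the last two displays,
\begin{equation}\label{eq:Q}
Q+\tfrac12e^2+\tfrac14\lambda\mu N_0\le\tfrac14\zeta^2+4\eta^2+\tfrac53\lambda\beta .
\end{equation}
By Lemma~\ref{lem:reg}, $\lambda\beta\le\lambda(\ell_u+\ell_v)\le\frac87\cR$ and $Q\ge\zeta^2-4\sqrt{\cR}\,\zeta$. Hence $\frac34\zeta^2\le4\sqrt{\cR}\,\zeta+6\cR$, which gives $\zeta\le7\sqrt{\cR}$. With \eqref{eq:small} and $\mu\ge D/400$, we conclude that
\begin{equation}\label{eq:ratios}
\sqrt r\,\zeta/\mu\le0.28,\qquad \norm{\Del}_F/\mu\le0.12 .
\end{equation}

Apply Wedderburn's reduction:
\[
\B'=\B-\B\bv\ba\tr\bS/\mu,\qquad \bS'=\X\B'=\bS-\bS\bv\ba\tr\bS/\mu .
\]
The matrix $\B'$ annihilates $\ker\B=\ker\bS$, and it also annihilates $\bv\notin\ker\bS$. So $\rank(\B')\le\nu-1\le\rank(\bS')$, and both ranks equal $\nu-1$.

Next write $\bS'=\boldsymbol\Pi_1\bS=\bS\boldsymbol\Pi_2$ with the idempotent matrices $\boldsymbol\Pi_1=\Id-\bS\bv\ba\tr/\mu$ and $\boldsymbol\Pi_2=\Id-\bv\ba\tr\bS/\mu$. Then $\bS'\bS^+\bS'=\boldsymbol\Pi_1\bS\boldsymbol\Pi_2=\bS'$. Evaluating this identity at a singular pair of $\bS'$ with singular value $s>0$ gives $s\le s^2\norm{\bS^+}_2$. Thus $d_{\min}(\bS')\ge d_{\min}(\bS)$.

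The new remainder is
\[
\Del'=\Del+(\mu-d)\ba\bv\tr+\bff\bv\tr+\ba\bg\tr+\bff\bg\tr/\mu,
\]
and the four added terms are mutually orthogonal. The first changes the squared norm by $e^2-(\ba\tr\Del\bv)^2$. The second and third together change it by $2Q-\zeta^2$. By \eqref{eq:ratios}, the fourth changes it by at most
\[
2|\bff\tr\Del\bg|/\mu+\norm{\bff}^2\norm{\bg}^2/\mu^2\le\zeta^2\big\{\norm{\Del}_F/\mu+\zeta^2/(4\mu^2)\big\}\le\zeta^2/2 .
\]
Inequality \eqref{eq:Q} therefore yields
\begin{equation}\label{eq:Del3}
\norm{\Del'}_F^2-\norm{\Del}_F^2\le8\eta^2+\tfrac{10}3\lambda\beta-\tfrac12\lambda\mu N_0 .
\end{equation}

It remains to pay for the term in $\beta$, and this is the purpose of the factor $\sqrt\nu$ in $\Phi$. A row $\bb$ of $\B$, written as a column vector, becomes $\bb'=\bb-c(\bv+\bg/\mu)$, where $c=\bb\tr\bv$. By \eqref{eq:ratios} and the Cauchy--Schwarz inequality,
\[
\sqrt{\nu-1}\,\norm{\bb'}\le\sqrt{\nu-1}\sqrt{\norm{\bb}^2-c^2}+|c|/2\le\sqrt\nu\,\norm{\bb}-|c|/2 .
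\]
Summing over the rows outside $I$ gives $\sqrt{\nu-1}\,\ell_u'\le\sqrt\nu\,\ell_u-\beta_u/2$. A column $\mathbf s$ of $\bS$ becomes $\mathbf s-(\ba\tr\mathbf s)(\ba+\bff/\mu)$, so in the same way $\sqrt{\nu-1}\,\ell_v'\le\sqrt\nu\,\ell_v-\beta_v/2$. The second term of $\Phi$ thus falls by at least $\frac72\lambda\beta$. Together with \eqref{eq:Del3}, this proves \eqref{eq:step} with $\pi=\frac12\lambda\mu N_0\ge\lambda dN_0/8$.

Finally, \eqref{eq:FG} and \eqref{eq:ratios} give $D\mu/2\le FG\le\mu^2+\zeta^2/2\le1.04\mu^2$. So $\mu\ge0.48D$ and $\frac{17}{16}d\ge\mu-\norm{\Del}_F\ge0.47D$. In particular, $d\ge D/3$.
\end{proof}

\subsection{Proof of Theorem \ref{th:seq}}

Let $\R_k=\Y_k-\E$. Decompose $\R_1=\M$ with $\B=\sum_{k\le r}\bC_k^*$, which equals $\bC^*\sum_{k\le r}\bv_k^*\bv_k^{*\rm T}$ and is supported on $I\times J$. This decomposition has $\nu=r$, $d_{\min}(\bS)=D$ and potential $\Phi_1=\sum_{k>r}d_k^{*2}$, so it is regular.

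Suppose that Lemma~\ref{lem:step} has been applied to the first $k$ extractions, producing numbers $\pi_1,\dots,\pi_k$. Summing \eqref{eq:step}, the resulting decomposition of $\R_{k+1}$ satisfies
\begin{equation}\label{eq:sum}
\Phi_{k+1}+\sum_{j\le k}\pi_j\le\Phi_1+8r\eta^2\le8\cR,\qquad
d_{\min}(\bS_{k+1})^2\ge D^2-64\cR\ge D^2/4 .
\end{equation}
It is therefore regular, and by induction \eqref{eq:sum} holds throughout the run.

At most $r$ extractions lower the rank. Each of the others has $\pi_j\ge\frac38\widehat d_j^{\,2}$, so their squared strengths sum to at most $22\cR$. Since every strength is at least $\frac78\lambda$, there are at most $29\cR/\lambda^2$ of them. Hence the run stops.

When it stops, the last claim of Lemma~\ref{lem:reg} forces $\nu=0$. Then $\Phi_{K+1}=\norm{\R_{K+1}}_F^2=\norm{\X(\widehat\bC-\bC^*)}_F^2$, and \eqref{eq:sum} gives (a). Exactly $r$ extractions have lowered the rank, and they have strength at least $D/3$. The others have strength at most $\sqrt{22\cR}<D/3$, which proves (b). Part (c) follows from \eqref{eq:sum} and the bound $\pi\ge\lambda dN_0/8$. \qed

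\section{Proof of Theorem \ref{th:stage}}\label{app:stage}

Suppose that the current pair has $\Gamma>0$. Then $t_u=d-\lambda\norm{\bu}_1>0$ and $L_u(\bw)=-t_u^2/2$. Consider an update from $\bw$ to $\bw'$ that lowers $L_u$ by $\xi\ge0$. Since $L_u(\bw')<0$, we have $c=\norm{\X\bw'}>0$. Let $\bu'=\bw'/c$ and $t_u'=\bu'^{\rm T}\X\tr\Z\bv-\lambda\norm{\bu'}_1$. Then $L_u(\bw')=c^2/2-ct_u'$, which implies $t_u'>0$ and $t_u'^2\ge t_u^2+2\xi$. The score $\Gamma=t_u-\lambda\norm{\bv}_1$ increases by $t_u'-t_u\ge0$. The same argument applies to the other block, and lowering $\lambda$ also increases $\Gamma$. Thus $\Gamma$ is positive and nondecreasing throughout.

Because $\Gamma>0$, we have $\lambda N<d$ at all times. On $\cA$ this gives $d\le\norm{\R}_2+d/40$, so $d\le\bar d=\frac{40}{39}\norm{\R}_2$. Each update of type (III) raises $\Gamma$ by at least $\epsilon^2/(2\bar d)$, and $\Gamma\le\bar d$. There are therefore at most $2\bar d^2/\epsilon^2$ such updates. Each adds at most one nonzero entry and each deletion removes one. From a single-entry start there are thus no more deletions than updates of type (III), and the total is at most $4\bar d^2/\epsilon^2\le5\norm{\R}_2^2/\epsilon^2$. For a general start, deletions of its initially nonzero entries are counted as part of the initialization.

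Let $\mathbf c=\X\tr(\Z\bv-\X\bw)$. Adding $s$ to $w_j$ changes $L_u$ by
\[
-sc_j+s^2/2+\lambda(|w_j+s|-|w_j|).
\]
All proposals in both blocks can therefore be evaluated in $O(n(p+q))$ operations. When a pair is recorded, this change exceeds $-\epsilon^2/2$ for $s=\pm\epsilon$. Hence $|c_j|\le\lambda+\epsilon$ for all $j$, and $\sgn(w_j)c_j\ge\lambda-\epsilon$ whenever $|w_j|\ge\epsilon$. If $0<|w_j|<\epsilon$, the change is positive for $s=-w_j$, so $\sgn(w_j)c_j\ge\lambda-\epsilon/2$. It follows that $\norm{\mathbf c-\lambda\bz_u}_\infty\le\epsilon\le\lambda/8$ for some $\bz_u\in\partial\norm{\bu}_1$. The same holds in the other block, which proves \eqref{eq:stable}. \qed

\medskip
Along a run of sequential pursuit, \eqref{eq:size} gives $\norm{\R_{k+1}}_F^2\le\norm{\R_k}_F^2-\frac78\widehat d_k^{\,2}$. Hence $\norm{\R_k}_2\le\norm{\M}_F$ for all $k$, and with $\epsilon=\lambda/8$ each extraction takes at most $320\norm{\M}_F^2/\lambda^2$ updates.

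\section{Proof of Theorem \ref{th:tensor}}

Let $\omega_j=\sqrt{s_j}$ and $N=\sum_j\norm{\bu_j}_1$. Inequality \eqref{eq:incr} extends to $m$ factors by induction. The proof of Lemma~\ref{lem:noise} then shows that, with the stated probability, $|\inner{\mathcal E,\otimes_j\bu_j}|\le\tau N$ for all tuples of unit vectors. We work on this event. By homogeneity, replacing one $\bu_j$ by an arbitrary vector $\bh$ gives the bound $\tau\norm{\bh}_1+\tau N\norm{\bh}$.

Fix a stable tuple, and put $\alpha_j=\inner{\bu_j,\bu_j^*}$ and $\mu=d^*\prod_j\alpha_j$. As in \eqref{eq:size}, $d\ge\frac78\lambda\norm{\bu_j}_1$ for each $j$, and $|d-\mu|\le\tau N\le d/16$. Hence $\mu\ge\frac45\lambda\norm{\bu_j}_1\ge\frac45\lambda$ and $\tau N\le\mu/15$.

The signal part of $\by_j$ is $(\mu/\alpha_j)\bu_j^*=\mu\bu_j+\bff_j$, with $\bff_j\perp\bu_j$. Test the $j$th stability condition against $\bff_j$. The arguments for \eqref{eq:basic} and \eqref{eq:l1} give
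\[
\norm{\bff_j}\le b_j=\tfrac54\lambda\omega_j+\tau N,\qquad \norm{\bu_j}_1\le2.4\,\omega_j+1.2\,\tau N/\lambda .
\]
Summing the second bound yields $N\le2.6\sum_j\omega_j$. Thus $\sqrt m\,\tau N\le0.13\lambda(\sum_js_j)^{1/2}$ and $\sum_jb_j^2\le2\lambda^2\sum_js_j$. Since $\alpha_j^{-2}=1+\norm{\bff_j}^2/\mu^2$, we have the identity
\begin{equation}\label{eq:prod}
d^{*2}=\mu^2\prod_{j=1}^m\big(1+\norm{\bff_j}^2/\mu^2\big).
\end{equation}
In particular, $d^*\le\mu\prod_j\frac54(1+\lambda\omega_j/\mu)$.

Order the modes so that $\omega_1$ is largest, and suppose that $\mu\le\lambda\omega_1$. The first factor multiplied by $\mu$ is then at most $\frac52\lambda\omega_1$. Because $\mu\ge\frac45\lambda$, each other factor is at most $3\omega_j$. This gives $d^*<3^m\lambda\prod_j\omega_j$, contrary to the assumption.

Hence $\mu>\lambda\omega_1$, and $\norm{\bff_j}^2/\mu^2\le2$ for all $j$. Telescoping the product in \eqref{eq:prod} gives $d^{*2}-\mu^2\le3^{m-1}\sum_jb_j^2$. Therefore
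\[
\norm{d\,\otimes_j\bu_j-d^*\otimes_j\bu_j^*}_F^2=(d-\mu)^2+d^{*2}-\mu^2\le(\tau N)^2+3^{m-1}\sum_jb_j^2\le3^m\lambda^2\sum_js_j .
\]
\qed

\end{document}
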